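# Index Policies Are Asymptotically Optimal for Heterogeneous Two-State Restless Bandits with Two Actions, but Not with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Index and Lagrange policies are the targets of many learning algorithms for restless multi-armed bandits (RMABs). Their general optimality guarantees assume a global attractor, a property that is hard to check and can fail. We remove this assumption for arms with two observed states and two actions whose transition probabilities lie in $[\eta,1-\eta]$. The $N$ arms may all be different. With $B$ pulls per round and ties broken in a fixed order, the Whittle index policy and the Lagrange policy both earn a long-run average reward within $C\sqrt B$ of optimal. The constant $C$ is polynomial in $1/\eta$ and does not depend on $N$. The order $\sqrt B$ is tight against the Lagrange bound, and an error of $\epsilon$ in learned indexes adds only $O(\epsilon B)$. These results follow from a stability theorem that holds for every fixed priority list. Finally, we show that a third action breaks the guarantee. For identical, multi-action indexable, two-state arms with action-dependent rewards, both policies can earn only $13/15$ of the optimum as $N\to\infty$.

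## 1 Introduction

In an RMAB, a planner divides a limited budget, round after round, among processes that keep evolving whether or not they are served. A leading example is a health program that calls a few of its patients each week. The model used in the field is small: a patient is either engaged or not, is either called or not, and has their own transition probabilities [14]. The program ranks patients by an index and calls those at the top.

Killian, Biswas, Shah and Tambe [12] design two algorithms that learn such policies online. MAIQL learns index policies, and LPQL learns the *Lagrange policy*. Their case for these targets rests on asymptotic optimality. In particular, they take the Lagrange policy to be asymptotically optimal for two actions, with or without indexability. However, the theorem behind this statement [17] concerns identical arms and requires the mean-field dynamics to have a global attractor. Without an attractor, the population can oscillate and lose a constant fraction of its reward.

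The first experiment in [12] shows why mixed populations are delicate, even with two states. Some arms need an action to *stay* in the good state, and others need one to *return* to it. Skipping an arm of the first kind lowers its later demand for the budget. Skipping an arm of the second kind raises it. A mixed population thus has both negative and positive feedback, on many time scales, which is a common cause of oscillation.

We prove that with two states and two actions, no such oscillation survives. Our results concern average reward, and the positive ones assume transition probabilities in $[\eta,1-\eta]$. There are three contributions:

1. **We prove that every fixed priority list is stable (Theorem 1).** From any initial state, the cutoff between served and unserved entries approaches an explicit position at a geometric rate. It then stays within $O(\sqrt B)$ entries of that position.
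2. **We prove that the Whittle and Lagrange policies lose $O(\sqrt B)$ per round (Theorem 2).** The bound needs no attractor, non-degeneracy or monotonicity condition, and no limit on the number of arm types. It does not grow with $N$, so it stays informative when the budget covers a tiny share of the population. It also tolerates estimation error.
3. **We show that three actions are enough for failure (Theorem 3).** The example has two states, costs $0,1,2$, diminishing returns and action-dependent rewards.

## 2 Related Work

Whittle [18] introduced the index policy and conjectured its asymptotic optimality. Weber and Weiss [17] proved the conjecture for identical arms under a global attractor condition and gave a counterexample without it. Verloop [16] extended the positive result to several classes and non-indexable arms. Hodge and Glazebrook [7] extended it to the multi-action indexes of [5]. Gast, Gaujal and Yan [4] obtained exponential rates for non-degenerate instances, and exhibited three-state discrete-time arms without an attractor. Avrachenkov, Borkar and Shah [3] analyze the Lagrange index for identical arms. The general optimality theorems in these papers all assume an attractor.

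A second line of work avoids that assumption by changing the policy. It includes the ID and two-set policies of Hong et al. [8, 9], and a recent $O(1/N)$ per-arm gap for identical multi-action arms under non-degeneracy and local stability [10]. For fully heterogeneous arms, Zhang, Hong and Wang [19] attain a total gap of $O(\sqrt N)$ with a new policy, and Narasimha and Gast [15] analyze model predictive control. These results allow general state spaces, but do not cover the index policies that are learned and deployed. For two-state arms we analyze those policies unchanged, and replace $\sqrt N$ by $\sqrt B$. We know of no earlier attractor-free guarantee for them that covers arbitrary mixtures of observed two-state arms. Hidden two-state arms, as in [13], have infinitely many belief states and are a different problem.

Several of our tools are standard. The Lagrange bound and the accounting of loss against it go back to [1, 11, 18]. Comparing the extremes of a feedback signal is the idea of small-gain arguments [2], and weighting past extremes exponentially is familiar from delay inequalities [6]. We also use Doeblin's coupling. What is new is the observation that two-state arms always satisfy the needed comparison, and its conversion into a bound for the finite stochastic system.

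## 3 Preliminaries and Notations

There are $N$ arms, each with states $\{0,1\}$ and actions $\{0,1\}$. When arm $i$ takes action $a$ in state $s$, it earns $r_i(s,a)\in[0,1]$ and moves to state 1 with probability $p_i(s,a)$. Transitions are independent across arms. We write $S_i(t)$ and $a_i(t)$ for the state and action at round $t\ge0$. The planner observes all states and pulls exactly $B$ arms per round, where $1\le B<N$.

A budget of *at most* $B$ reduces to this case. Add $B$ idle arms with zero reward and $p\equiv 1/2$. Their indexes are zero, so the policies below then skip arms with negative index.

**Assumption 1.** For some $\eta\in(0,1/2]$, all $p_i(s,a)$ lie in $[\eta,1-\eta]$.

Assumption 1 is in force in Sections 3–5 and the appendix. There, $C$ and $c$ denote positive constants that depend only on $\eta$ and may change between lines. Both $C$ and $1/c$ are bounded by a polynomial in $1/\eta$.

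A *rule* for an arm is the set $A\subseteq\{0,1\}$ of states in which it is pulled. Let $d_i(A)$ and $\rho_i(A)$ be the stationary pull probability and reward of arm $i$ under $A$. Then

$$
d_i(\varnothing)=0,\qquad \eta\le d_i(\{s\})\le1-\eta,\qquad d_i(\{0,1\})=1. \tag{1}
$$

Now charge a price $\lambda\in\mathbb R$ per pull. The best gain of arm $i$ is $g_i(\lambda)=\max_A\{\rho_i(A)-\lambda d_i(A)\}$. Its relative values satisfy $V_i(s,\lambda)=\max_aQ_i(s,a,\lambda)$, where

$$
Q_i(s,a,\lambda)=r_i(s,a)-\lambda a-g_i(\lambda)+\mathbb E[V_i(s',\lambda)\mid s,a]. \tag{2}
$$

The *Lagrange bound* is

$$
J^*=\min_\lambda J(\lambda),\qquad J(\lambda)=\lambda B+\sum_i g_i(\lambda).
$$

Fix a minimizer $\lambda^*$, and let $\Delta_i(s,\lambda)=Q_i(s,1,\lambda)-Q_i(s,0,\lambda)$.

**Definition 1 (Indexes).** The *Whittle index* $W_i(s)$ is the root of $\Delta_i(s,\cdot)$. The *Lagrange index* is $h_i(s)=\Delta_i(s,\lambda^*)+\lambda^*$.

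The Whittle policy pulls the $B$ arms with the largest current $W_i(s)$. The Lagrange policy solves the knapsack that maximizes $\sum_iQ_i(S_i,a_i,\lambda^*)$, so it pulls the $B$ arms with the largest current $h_i(s)$. This is the average-reward form of the policy in [12].

Two-state arms are known to be indexable. We need a quantitative version of this fact.

**Lemma 1.** For all $i$, $s$ and $\lambda$:

1. $|V_i(1,\lambda)-V_i(0,\lambda)|\le1/(2\eta)$ and $|h_i(s)|\le1/(2\eta)$.
2. $\Delta_i(s,\cdot)$ is continuous and piecewise linear, with slopes in $[-1/\eta,-\eta]$.
3. Changing each $p_i(s,a)$ by at most $\epsilon$, within $[\eta,1-\eta]$, changes $W_i(s)$ by at most $\epsilon/\eta^3$.

*Proof.* Drop the subscript $i$. The difference $v=V(1,\lambda)-V(0,\lambda)$ solves

$$
v=\max_a\{r(1,a)-\lambda a+p(1,a)v\}-\max_a\{r(0,a)-\lambda a+p(0,a)v\}. \tag{3}
$$

The right side is $(1-2\eta)$-Lipschitz in $v$ and has absolute value at most 1 at $v=0$. Hence $|v|\le1/(2\eta)$. Part 1 now follows from

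$$
\Delta(s,\lambda)=r(s,1)-r(s,0)-\lambda+(p(s,1)-p(s,0))v.
$$

On an interval of prices where actions $a_0,a_1$ are optimal in states $0,1$, differentiating (3) gives

$$
\partial_\lambda\Delta(s,\lambda)=-\frac{1-p(1,a_{1-s})+p(0,a_{1-s})}{1-p(1,a_1)+p(0,a_0)}.
$$

The numerator and denominator both lie in $[2\eta,2-2\eta]$, which proves part 2. The perturbation in part 3 changes $v$ by at most $\epsilon/(2\eta^2)$, and $\Delta$ by at most $\epsilon/\eta^2$. Part 2 then bounds the movement of the root. ∎

## 4 Policy: Priority Lists

We first set rewards aside and study the dynamics of an arbitrary ranking.

### 4.1 Policy

A *list* is a fixed total order of the $2N$ pairs $(i,s)$. Its policy pulls the $B$ arms whose current pairs come first. Both policies of Section 3 are list policies once ties are broken in a fixed order. Among identical arms in the same state, the choice of tie-breaking does not affect the law of the total reward.

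For $\theta\in\{0,\dots,2N\}$, let $A_i(\theta)$ be the set of states $s$ for which $(i,s)$ is among the first $\theta$ entries. The *cutoff* $\theta_t$ is the position of the last pair pulled at round $t$. Thus

$$
a_i(t)=\mathbf 1\{S_i(t)\in A_i(\theta_t)\}.
$$

If the cutoff were frozen at $\theta$, the stationary demand would be $D(\theta)=\sum_id_i(A_i(\theta))$. By (1), each step in $\theta$ raises $D$ by at least $\eta$ and at most $1-\eta$. The *balanced cutoff* is

$$
m=\max\{\theta:D(\theta)\le B\},\qquad\text{so that}\qquad B-1<D(m)\le B.
$$

Position $j$ is *crossed* at round $t$ if $\theta_t<j\le m$ or $m<j\le\theta_t$. An arm follows its rule $A_i(m)$ unless its current pair is crossed.

### 4.2 Theoretical Guarantees

**Theorem 1.** Under Assumption 1, for every list, every initial state, every $t\ge0$ and every $z\ge CNe^{-ct}$,

$$
\Pr(|\theta_t-m|\ge z)\le C\exp\!\Big(-\frac{c\,z^2}{B+z}\Big).
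$$

In particular,

$$
\mathbb E|\theta_t-m|\le C(\sqrt B+Ne^{-ct}),\qquad \limsup_{t\to\infty}\mathbb E(\theta_t-m)^2\le CB.
$$

*Proof Sketch.* Ignore noise, and suppose that the cutoff keeps swinging between extremes $\theta^-<\theta^+$. The budget is spent exactly at both extremes, so the total demand is the same at both.

An arm with $A_i(\theta^-)=A_i(\theta^+)$ never changes its rule. It settles down and contributes the same demand at both extremes.

Every other arm has $A_i(\theta^-)\subsetneq A_i(\theta^+)$. With only two states, this forces either $A_i(\theta^-)=\varnothing$ or $A_i(\theta^+)=\{0,1\}$. Each state has probability at least $\eta$, whatever happened earlier. So this arm's expected demand at $\theta^+$ exceeds its expected demand at $\theta^-$ by at least $\eta$.

The two totals therefore differ, which is a contradiction. The argument does not depend on whether serving an arm raises or lowers its later demand.

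In the stochastic system the cutoff depends on all past noise, and the extremes have to be replaced by exponentially weighted records. The complete proof is in Appendix A. ∎

Theorem 1 lets us evaluate any ranking from single-arm quantities alone.

**Corollary 1.** The long-run average reward of any list is within $C\sqrt B$ of $\sum_i\rho_i(A_i(m))$.

*Proof.* Let $u_i$ be the relative value function of rule $A_i(m)$. As in Lemma 1, $|u_i(1)-u_i(0)|\le1/(2\eta)$. The quantity $r_i(s,a)+\mathbb E[u_i(s')\mid s,a]-u_i(s)$ equals $\rho_i(A_i(m))$ when $a$ follows the rule. Otherwise it differs from that value by at most $1/(2\eta)$. At most $|\theta_t-m|$ arms deviate at round $t$. Sum over arms and rounds, telescope, and apply Theorem 1. ∎

## 5 Policy: Whittle and Lagrange Indexes

To obtain optimality, the balanced cutoff must separate the pairs that are worth their price from those that are not.

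**Definition 2 (Consistency).** For $\kappa\ge0$, a list is *$\kappa$-consistent* if:

- every pair with $h>\lambda^*+\kappa$ precedes every pair with $h\le\lambda^*$; and
- every pair with $h<\lambda^*-\kappa$ follows every pair with $h\ge\lambda^*$.

The Lagrange list is 0-consistent by construction. By Lemma 1, $W_i(s)-\lambda^*$ and $h_i(s)-\lambda^*$ have the same sign, and

$$
|h_i(s)-\lambda^*|\le|W_i(s)-\lambda^*|/\eta. \tag{4}
$$

So the Whittle list is 0-consistent as well.

### 5.1 Theoretical Guarantees

Let $R_T$ be a policy's expected total reward in rounds $0,\dots,T-1$. Let $R_T^*$ be its maximum over all policies, from the same initial state.

**Theorem 2.** Under Assumption 1, every $\kappa$-consistent list satisfies, from every initial state and for every $T$,

$$
R_T^*-R_T\le C\big(N+T\sqrt B+T\kappa B\big).
$$

Its long-run average reward is at least $J^*-C(\sqrt B+\kappa B)$. In particular, the Whittle and Lagrange policies are within $C\sqrt B$ of the optimal average reward.

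*Proof.* Define the loss at round $t$ as

$$
L_t=\sum_i\big[V_i(S_i(t),\lambda^*)-Q_i(S_i(t),a_i(t),\lambda^*)\big]\ge0.
$$

An arm contributes $|h_i(s)-\lambda^*|$ if its action is suboptimal at price $\lambda^*$, and zero otherwise. Sum (2) over arms and rounds, using $\sum_ia_i(t)=B$ and Lemma 1. For every policy,

$$
\Big|R_T-TJ^*+\sum_{t<T}\mathbb EL_t\Big|\le\frac N{2\eta}. \tag{5}
$$

Hence $R_T^*\le TJ^*+N/(2\eta)$, and it remains to bound the loss of the list.

All states are recurrent under every rule. So a rule $A$ is optimal for arm $i$ at price $\lambda^*$ exactly when

$$
\{s:h_i(s)>\lambda^*\}\subseteq A\subseteq\{s:h_i(s)\ge\lambda^*\}.
$$

Let $D^-$ and $D^+$ be the total stationary demands when all arms use the smallest and the largest such rule, respectively. By (1), the right and left derivatives of $J$ at $\lambda^*$ are $B-D^-$ and $B-D^+$. Since $\lambda^*$ is a minimizer,

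$$
D^-\le B\le D^+.
$$

As $0<B<N$, this places $\lambda^*$ between the smallest and largest Lagrange index. Lemma 1 then gives $|h_i(s)-\lambda^*|\le1/\eta$ for all pairs.

Write $h_j$ for the Lagrange index at position $j$.

- If $h_j>\lambda^*+\kappa$, then the first $j$ entries all have $h>\lambda^*$. Hence $D(j)\le D^-\le B$, and $j\le m$.
- If $h_j<\lambda^*-\kappa$, then the first $j-1$ entries include all pairs with $h\ge\lambda^*$. Hence $D(j)>D(j-1)\ge D^+\ge B$, and $j>m$.

So wherever the rule $A_i(m)$ prescribes a suboptimal action, that action loses at most $\kappa$. There are at most $2B/\eta$ such pairs. Indeed, $m\le B/\eta$, and (1) shows that at most $D^-/\eta\le B/\eta$ pairs have $h>\lambda^*$. Therefore

$$
L_t\le\frac{2\kappa B}\eta+\sum_{j\text{ crossed at }t}|h_j-\lambda^*|
\le\frac{2\kappa B+|\theta_t-m|}\eta. \tag{6}
$$

Substitute (6) into (5) and apply Theorem 1. ∎

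The order $\sqrt B$ cannot be improved against $J^*$. Take $N=2B$, $p_i\equiv1/2$ and $r_i(s,a)=sa$. Then $J^*=B$, but no policy averages more than

$$
\mathbb E\min\{B,\mathrm{Bin}(2B,1/2)\}=B-\Theta(\sqrt B).
$$

The bound does improve when the indexes near the cutoff are close together.

**Corollary 2.** For a 0-consistent list, let $\Gamma$ be $J^*$ minus its long-run average reward.

1. If $|h_j-\lambda^*|\le K(|j-m|+1)/N$ for all $j$, then $\Gamma\le CKB/N$.
2. If $h_j=\lambda^*$ whenever $|j-m|\le\alpha N$, for some $\alpha\in(0,1]$, then $\Gamma\le CNe^{-c\alpha^2N}$.

*Proof.* Use the first inequality in (6). In case 1 it gives $L_t\le2K(\theta_t-m)^2/N$. In case 2 it gives $L_t\le(2N/\eta)\mathbf 1\{|\theta_t-m|>\alpha N\}$. Apply Theorem 1. ∎

Case 1 describes evenly spread indexes and gives a gap of $O(1/N)$ per arm. Case 2 describes a non-degenerate population with finitely many types. It gives the exponential rate of [4] without an attractor assumption.

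### 5.2 Extending to Learned Indexes

The guarantee carries over to the output of any index-learning method, including those of [12].

**Corollary 3.** Suppose that all Whittle indexes, or all Lagrange indexes, are estimated to within $\epsilon$. The fixed list sorted by these estimates has long-run average reward at least $J^*-C(\sqrt B+\epsilon B)$.

*Proof.* The list is $2\epsilon$-consistent in the Lagrange case. By (4), it is $(2\epsilon/\eta)$-consistent in the Whittle case. Apply Theorem 2. ∎

We note two consequences.

**Sampled transitions.** Suppose that rewards are known and each $p_i(s,a)$ is estimated from $n$ independent transitions, then clipped to $[\eta,1-\eta]$. Hoeffding's inequality and Lemma 1(3) show that, with probability at least $1-\delta$, the resulting Whittle policy has gap at most

$$
C\Big(\sqrt B+B\sqrt{\log(8N/\delta)/n}\Big).
$$

**Discounted indexes.** The Whittle index for discount factor $\beta$ equals the average-reward index of the arm with probabilities $\beta p_i+(1-\beta)/2$, because both solve the same equation (3). By Lemma 1(3), ranking by discounted indexes has an average-reward gap of at most $C(\sqrt B+(1-\beta)B)$.

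## 6 Limitations: Three Actions

Theorem 1 uses the fact that, of two distinct nested rules, one pulls always or never. With a third action the corresponding property is lost, and so is the conclusion.

We use the multi-action versions of the two policies. The *index policy* hands out the budget one unit at a time, to the arm whose next unit has the largest index [5, 7, 12]. The *Lagrange policy* maximizes $\sum_i[Q_i(S_i,a_i,\lambda^*)+\lambda^*c_{a_i}]$ within the budget, where $c_a$ is the cost of action $a$. The added term refunds the current round's charge. It is constant over assignments that spend the whole budget, which both policies do below.

**Theorem 3.** Consider $N$ identical two-state arms with actions $a\in\{0,1,2\}$ of cost $a$, a budget of at most $N$ per round, and

$$
p(0,0)=0.1,\qquad p(0,1)=p(0,2)=0.9,\qquad p(1,a)=0.1,\qquad r(s,a)=sa/2.
$$

The arms are multi-action indexable, and their Q-values are concave in the action. As $N\to\infty$, the optimal average reward per arm tends to $9/26$. Under both the index policy and the Lagrange policy, it tends to $3/10$.

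*Proof.* **The policies.** Solving the three-action form of (3) gives

$$
v(\lambda)=\begin{cases}
5/9,&\lambda\le0,\\
5(1-\lambda)/9,&0\le\lambda\le4/13,\\
1-2\lambda,&4/13\le\lambda\le1/2,\\
0,&\lambda\ge1/2.
\end{cases}
$$

As $\lambda$ rises, the optimal action in state 0 drops from 2 to 1 at $\lambda=0$, and from 1 to 0 at $\lambda=4/13$. In state 1 it drops from 2 to 0 at $\lambda=1/2$. This proves indexability, and $v\ge0$ gives concavity.

The stationary cost per arm is $3/2$ just below $\lambda=4/13$ and $1/5$ just above it. Hence $\lambda^*=4/13$, $g(\lambda^*)=1/26$ and $J^*=9N/26$.

Both policies value a unit spent in state 1 at $1/2$. They value the first unit in state 0 at $4/13$ and the second at zero. Let $x_t$ be the fraction of arms in state 1. Both policies spend $N\min\{2x_t,1\}$ on those arms, and give action 1 to $N(1-2x_t)^+$ arms in state 0. The reward per arm is $\min\{x_t,1/2\}$, and

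$$
x_{t+1}=f(x_t)+\xi_{t+1},\qquad f(x)=0.1+0.8(1-2x)^+.
$$

Given the past, $\xi_{t+1}$ is an average of $N$ independent centered Bernoulli variables, each of variance $0.09$.

**The optimum.** Modify the policy so that it serves at most $\lfloor4N/13\rfloor$ arms in state 0. Up to $O(1/N)$, the map becomes

$$
\tilde f(x)=0.1+0.8\min\{4/13,(1-2x)^+\}.
$$

This map is Lipschitz, never exceeds $9/26$, and equals $9/26$ on $[0,9/26]$. So $\mathbb E|x_t-9/26|=O(N^{-1/2})$ for all $t\ge2$. The modified policy therefore earns $9/26-o(1)$ per arm, which matches the Lagrange bound.

**The cycle.** Let $\mathcal T=[0,0.15]\cup[0.6,1]$. The map $f$ sends the first interval into $[0.66,0.9]$ and the second to $0.1$. By Hoeffding's inequality, the chain alternates between the two intervals, with failure probability at most $2e^{-N/200}$ per round. While it alternates, its mean reward per arm is $(0.1+0.5)/2+o(1)$. It remains to show that $\mathcal T$ is reached in expected time $O(\log N)$ from any state.

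Put $y_t=x_t-9/26$ and

$$
M_n=y_0+\sum_{k=1}^n(-1.6)^{-k}\xi_k.
$$

If $x_0,\dots,x_{n-1}<1/2$, then $y_n=(-1.6)^nM_n$, so $|M_n|\le1.6^{-n}$. For $n\ge1$ we have $\mathbb EM_n^2=y_0^2+\Theta(1/N)$. Minkowski's inequality gives $\mathbb EM_n^4=O((\mathbb EM_n^2)^2)$. By the Paley–Zygmund inequality, $|M_n|\ge c_0/\sqrt N$ with probability at least $c_0$, for an absolute constant $c_0>0$.

Take $n=\lceil2\ln N\rceil$, so that $1.6^{-n}=o(N^{-1/2})$. For large $N$, the chain must then reach $[1/2,1]$ within $n$ rounds with probability at least $c_0$. From there it enters $\mathcal T$ in one round with probability $1-o(1)$.

The long-run fraction of time outside $\mathcal T$ is thus $O(e^{-N/200}\log N)$, and the reward per arm tends to $3/10$. ∎

## 7 Conclusion

For two-state, two-action arms with transition probabilities bounded away from 0 and 1, every fixed ranking is stable, however the arms differ. The Whittle and Lagrange policies are then within $O(\sqrt B)$ of the optimal average reward, and learned indexes lose an additional amount proportional to their error. The size of the arms matters for stability. A third state can destroy it [4], and Theorem 3 shows that a third action can too.

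Three cases are not settled here. Our counterexample uses action-dependent rewards, so two-state arms with three or more actions and *state-only* rewards, as in [12], remain open. Our guarantees are for a fixed list, and do not cover a list that changes every round during learning. They also do not address the discounted objective.

## A Proof of Stability for Priority Lists

We couple each arm to a copy that always follows $A_i(m)$. At suitable record times, the budget constraint then yields an inequality between sums that are independent across arms.

### A.1 Shadow arms

Let $U_i(t)$, for $i\in[N]$ and $t\in\mathbb Z$, be independent and uniform on $[0,1]$. For $t\ge1$, generate the states by

$$
S_i(t)=\mathbf 1\{U_i(t)\le p_i(S_i(t-1),a_i(t-1))\}.
$$

Arm $i$ is *reset to 1* at time $t$ if $U_i(t)\le\eta$, and *reset to 0* if $U_i(t)>1-\eta$. A reset determines the state regardless of the past. Let $t-G_i(t)$ be the time of the last reset at or before $t$. Then

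$$
\Pr(G_i(t)\ge k)=(1-2\eta)^k.
$$

The *shadow* $\bar S_i(t)$ uses the same variables $U_i$, but follows rule $A_i(m)$ at all times in $\mathbb Z$. It is determined by the variables since the last reset. The shadows are therefore stationary and independent. Let $\bar a_i(t)$ be their actions, and put

$$
\bar B_t=\sum_i\bar a_i(t),\qquad H_t=\#\{i:G_i(t)\ge t\}.
$$

Then $\mathbb E\bar B_t=D(m)\in(B-1,B]$ and $H_t\sim\mathrm{Bin}(N,(1-2\eta)^t)$.

An arm and its shadow agree at every reset at a positive time. They continue to agree as long as neither position of the arm is crossed. Hence:

> **(∗)** If $S_i(t)\ne\bar S_i(t)$ and $G_i(t)<t$, then one of arm $i$'s positions was crossed at a time $t-k$ with $1\le k\le G_i(t)$.

### A.2 Levels and records

Call arm $i$ *split* if $A_i(m)$ has exactly one element. Let position $j$ hold the pair $(i_j,s_j)$, and give it the weight

$$
w_j=\begin{cases}\Pr(\bar S_{i_j}(0)=s_j),&\text{if arm }i_j\text{ is split},\\ \eta,&\text{otherwise}.\end{cases}
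$$

All weights lie in $[\eta,1-\eta]$. The *level* of position $j$ is

$$
\ell_j=\sum_{k=j}^m w_k\quad(j\le m),\qquad \ell_j=\sum_{k=m+1}^jw_k\quad(j>m).
$$

On each side of $m$, the levels are at least $\eta$ apart.

Let $\psi_t$ be the total weight of the positions crossed at round $t$. Then $\psi_t\ge\eta|\theta_t-m|$, and every crossed position has level at most $\psi_t$. If $\psi_t>0$, then $\psi_t$ is itself a level on the side of $\theta_t$, and every position on that side with level at most $\psi_t$ is crossed.

Fix $\varepsilon=\eta^3/8$. Call $t$ a *record* if

$$
\psi_{t-k}\le e^{\varepsilon k}\psi_t\qquad\text{for all }1\le k\le t.
$$

We treat records with $\theta_t<m$. The case $\theta_t>m$ is symmetric. Exchanging the two actions and reversing the list preserves the weights and levels, and changes the sign of $\bar B_t-B$.

Define the following indicators at time $t$:

- For $j\le m$, let $I_j=\mathbf 1\{\bar S_{i_j}(t)=s_j\}$ if arm $i_j$ is split. Otherwise, let $I_j$ indicate that arm $i_j$ is reset to $s_j$ at time $t$.
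- For $j>m$, let $I'_j$ indicate that arm $i_j$ is split, is not reset at time $t$, and has $\bar S_{i_j}(t)=s_j$.

For a level $z$ on the side $j\le m$, put

$$
F_t(z)=\sum_{\substack{j\le m\\ \ell_j\le z}}I_j\;-\sum_{\substack{j>m\\ \ell_j\le z}}I'_j\;-\;\sum_{j=1}^{2N}\mathbf 1\big\{z<\ell_j\le ze^{\varepsilon G_{i_j}(t)}\big\}. \tag{7}
$$

For fixed $z$, this variable does not depend on the path of the cutoff.

**Lemma 2.** If $t$ is a record and $\theta_t<m$, then

$$
F_t(\psi_t)\le\bar B_t-B+H_t.
$$

*Proof.* Put $z=\psi_t$. Since $\sum_ia_i(t)=B$, it suffices to show that the terms of (7) belonging to arm $i$ sum to at most

$$
\bar a_i(t)-a_i(t)+\mathbf 1\{G_i(t)\ge t\}.
$$

There are four cases.

*Case 1: $A_i(m)=\varnothing$.* Both actions are 0, and the arm has no positive term in (7).

*Case 2: $A_i(m)=\{0,1\}$.* Here $\bar a_i(t)=1$. At most one positive term of the arm equals 1. If one does, the arm has just been reset to a state whose position is crossed, so $a_i(t)=0$.

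*Case 3: $A_i(m)=\{s\}$, and the position $j$ of $(i,s)$ is crossed.* Then $A_i(\theta_t)=\varnothing$, so $\bar a_i(t)-a_i(t)=I_j$. This is the arm's only positive term.

*Case 4: $A_i(m)=\{s\}$, and the position of $(i,s)$ is not crossed.* That position has level above $z$, so the arm has no positive term. The claim is immediate unless

$$
S_i(t)=s,\qquad \bar S_i(t)=1-s,\qquad G_i(t)<t.
$$

In that event $\bar a_i(t)-a_i(t)=-1$, and we must find a negative term.

By (∗), some position $j$ of the arm was crossed at a time $t-k$ with $1\le k\le G_i(t)$. Since $t$ is a record,

$$
\ell_j\le\psi_{t-k}\le ze^{\varepsilon G_i(t)}.
$$

If $\ell_j>z$, the third sum in (7) supplies the negative term. If $\ell_j\le z$, then $j$ must be the position of $(i,1-s)$, so $j>m$. The arm is not reset at time $t$, and its shadow is in state $1-s$. Hence $I'_j=1$. ∎

**Lemma 3.** For every level $z\ge16/\eta$ on the side $j\le m$,

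$$
\Pr\big(F_t(z)\le\eta z/4\big)\le e^{-cz}.
$$

*Proof.* We have $\mathbb EI_j=w_j$, so the first sum in (7) has mean exactly $z$.

For a split arm, $\mathbb EI'_j=w_j-\eta\le(1-\eta)w_j$. For any other arm, $I'_j=0$. So the second sum has mean at most $(1-\eta)z$.

For the third sum, let $G$ have the common law of the $G_i(t)$. Since $e^\varepsilon-1\le\eta^3/4$,

$$
\mathbb Ee^{\varepsilon G}-1=\frac{(1-2\eta)(e^\varepsilon-1)}{2\eta-(1-2\eta)(e^\varepsilon-1)}\le\frac{\eta^2}4.
$$

An interval of length $u$ contains at most $u/\eta+1$ levels from each side. So the third sum has mean at most

$$
2\Big(\frac z\eta\,(\mathbb Ee^{\varepsilon G}-1)+1\Big)\le\frac{\eta z}2+2.
$$

Combining the three bounds gives

$$
\mathbb EF_t(z)\ge\eta z/2-2\ge3\eta z/8.
$$

Now group the terms of (7) by arm. The groups are independent, and each takes values in $[-2,1]$. Their second moments sum to at most $2(2z+\eta z/2+2)\le5z$. Bernstein's inequality bounds the probability of a downward deviation of $\eta z/8$ by $\exp(-\eta^2z/704)$. ∎

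### A.3 Completing the proof of Theorem 1

Suppose that $t$ is a record with $\psi_t\ge z\ge16/\eta$. By Lemma 2 and its mirror image, at least one of the following events occurs:

1. $F_t(z')\le\eta z'/4$ for some level $z'\ge z$, or the mirror event occurs on the other side.
2. $|\bar B_t-B|\ge\eta z/8$.
3. $H_t\ge\eta z/8$.

Levels are $\eta$-separated, so Lemma 3 and a geometric sum bound the probability of event 1 by $Ce^{-cz}$.

The variable $\bar B_t$ is a sum of independent Bernoulli variables with mean in $(B-1,B]$. Bernstein's inequality bounds the probability of event 2 by $2\exp(-cz^2/(B+z))$.

Finally, $\mathbb EH_t\le Ne^{-\varepsilon t}$, and the Chernoff bound gives $\Pr(H_t\ge u)\le e^{-u}$ for $u\ge e^2\mathbb EH_t$. So event 3 has probability at most $e^{-\eta z/8}$ whenever $z\ge(60/\eta)Ne^{-\varepsilon t}$.

Together, these bounds give

$$
\Pr(t\text{ is a record and }\psi_t\ge z)\le C\exp\!\Big(-\frac{cz^2}{B+z}\Big)\qquad\text{for }z\ge\frac{60}\eta Ne^{-\varepsilon t}. \tag{8}
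$$

Enlarging $C$ removes the restriction $z\ge16/\eta$.

Now fix any $t$ and any $z\ge(60/\eta)Ne^{-\varepsilon t}$. Choose $k\in\{0,\dots,t\}$ to maximize $e^{-\varepsilon k}\psi_{t-k}$. Then $t-k$ is a record, and $\psi_{t-k}\ge e^{\varepsilon k}\psi_t$. For every $k$, the level $ze^{\varepsilon k}$ satisfies the condition of (8) at time $t-k$. Put $y=cz^2/(B+z)$. A union bound over $k$ gives

$$
\Pr(\psi_t\ge z)\le C\sum_{k\ge0}\exp\!\Big(-\frac{cz^2e^{2\varepsilon k}}{B+ze^{\varepsilon k}}\Big)\le C\sum_{k\ge0}\exp(-ye^{\varepsilon k}).
$$

If $y\ge1$, then $ye^{\varepsilon k}\ge y+\varepsilon k$, and the last sum is at most $(2/\varepsilon)e^{-y}$. If $y<1$, a bound of the form $Ce^{-y}$ holds trivially.

Since $\psi_t\ge\eta|\theta_t-m|$, this proves the tail bound in Theorem 1. Integrating the tail gives the two moment bounds. ∎
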